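# Gaussian MMD Penalties Quantize Conditional Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional optimal transport (COT) estimator of Manupriya et al. replaces the two marginal constraints by squared MMD penalties of weight $\lambda$. We ask what the plans selected by this objective look like, for the Gaussian kernel and the squared Euclidean cost. In every dimension $d$, whenever the two conditionals differ, both marginals of the minimizer live on sets of dimension at most $d-1$. For scalar responses with bounded densities, the minimizer has $\Theta(\log\lambda/\log\log\lambda)$ atoms, with absolute constants. The resulting error persists for all polynomially accurate minimizers, except precisely when the true optimal map is affine. Consequently, a COT estimator that minimizes its population objective to polynomial accuracy from $m$ samples has Wasserstein error of exact order $\log\log m/\log m$ on every such non-affine instance. The main tool is a local Fatou–Shishikura inequality for the composition of two entire functions.

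## 1 INTRODUCTION

Manupriya et al. (2024a) estimate optimal transport (OT) plans between two conditional distributions from samples of the joints. They penalize the squared maximum mean discrepancy (MMD) between each marginal of the plan and the corresponding conditional. With $m$ samples and weight $\lambda=m^{1/4}$, they bound the excess penalized objective by $O(m^{-1/4})$ and deduce consistency.

That analysis does not describe the plan the objective prefers. One might expect a slightly deformed copy of the true plan, since the Gaussian kernel is characteristic and no term in the objective rewards sparsity. We show that the objective instead *quantizes* the plan. For scalar responses it replaces a continuous plan by a few atoms, and their number determines the error of the estimator. Table 1 places this among related results.

**Contributions**

- We prove that the penalized plan has singular marginals in every dimension, for every finite $\lambda$ and every pair of distinct conditionals (Theorem 1).
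- For scalar responses, we determine the number of atoms up to an absolute constant (Theorem 2).
- We show that approximate minimizers have the same order of error unless the true map is affine, and we find the optimization tolerance at which this can fail (Theorem 3).
- We deduce the exact convergence rate of COT estimators with rich models, instance by instance (Theorem 4).

## 2 PRELIMINARIES

Let $\mathcal Y\subset\mathbb R^d$ be compact and convex, with non-empty interior. When $d=1$ we take $\mathcal Y=[-b,b]$. A *plan* is a probability measure $\pi$ on $\mathcal Y^2$, with marginals $\pi_1,\pi_2$.

**Optimal Transport.** The cost is $c(y,z)=|y-z|^2$, and $W_c(s,t)$ is the least cost of a plan with marginals $s,t$. For $d=1$, the optimal plan $\pi^*$ is the monotone coupling. We call $(s,t)$ *affine* if $t$ is the image of $s$ under a strictly increasing affine map. Errors are measured in the 1-Wasserstein distance $W_1$, with ground metric $|y-y'|+|z-z'|$ for plans.

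**Maximum Mean Discrepancy.** We use $k(y,z)=e^{-|y-z|^2/2}$. Other bandwidths reduce to this one by rescaling $\mathcal Y$ and $\lambda$. With $\mu_s=\int k(\cdot,y)\,ds(y)$, we have $\mathrm{MMD}(s,t)=\|\mu_s-\mu_t\|$ in the reproducing kernel Hilbert space. Since $\|k(\cdot,y)-k(\cdot,z)\|\le|y-z|$, we have $\mathrm{MMD}\le W_1$.

**Notation.** Throughout, $\ell=\log\lambda/\log\log\lambda$. For an entire function $h$, put $M_h(r)=\max_{|\zeta|\le r}|h(\zeta)|$.

*Table 1: The closest results.*

| Work | Problem | Conclusion |
|---|---|---|
| Manupriya et al. (2024a) | MMD-penalized COT | Excess objective $O(m^{-1/4})$ |
| Alfonsi et al. (2021); De Pascale et al. (2026) | OT with $n$ moment constraints | Some minimizer has $O(n)$ atoms |
| Polyanskiy and Wu (2020) | Likelihood fit of one mixing measure | $O(\log m)$ atoms |
| This work | MMD-penalized COT | Singular marginals; for $d=1$, $\Theta(\ell)$ atoms and error $\Theta(1/\ell)$ |

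## 3 RELATED WORK

Manupriya et al. (2024b) prove duality and sample complexity results for MMD-regularized OT without covariates. Lin et al. (2026) obtain fast rates and a central limit theorem for the COT value with a different, wavelet-based estimator. We know of no earlier description of the support of an MMD-penalized plan.

Alfonsi et al. (2021) and De Pascale et al. (2026) impose finitely many marginal moments and obtain one discrete minimizer from the Richter–Tchakaloff theorem. That dimension count is unavailable here, because the Gaussian MMD involves infinitely many moments. It also says nothing about approximate minimizers.

The closest phenomenon is the self-regularization of the nonparametric maximum likelihood estimator, found by Polyanskiy and Wu (2020); see Han et al. (2026) for the multivariate case. We borrow their idea of counting atoms by complex analysis. Their atoms are zeros of one entire function, which Jensen's formula counts. Ours are fixed points of the *composition* of two entire functions. Each behaves like a polynomial of degree $\ell$, so counting by degree would suggest $\ell^2$ atoms.

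Khavinson and Świątek (2003) replaced a quadratic count of this kind by a linear one, for harmonic polynomials, using Fatou's theorem on attracting fixed points. We follow that idea. The Fatou–Shishikura inequality (Shishikura, 1987) does not apply directly, since it counts the critical points of a map globally. We therefore localize the proof by Epstein (1999), which pushes forward quadratic differentials with double poles and compares their masses. Our upper bound on $W_1$ uses the standard comparison with moments through Jackson's theorem (Kong and Valiant, 2017).

## 4 PROBLEM FORMULATION

Let $s_x,t_x$ be the conditionals at $x$, and let $a$ be the auxiliary probability measure on covariates. We assume that the two covariate marginals have densities $\alpha,\beta$ with respect to $a$, taking values in $[1/B,B]$. The population objective, equation (4) of Manupriya et al. (2024a), is then

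$$\mathcal U[\pi]=\int J_x(\pi_x)\,da(x).$$

Here $J_x$ is the functional

$$J(\pi)=\int c\,d\pi+\lambda_1\mathrm{MMD}^2(\pi_1,s)+\lambda_2\mathrm{MMD}^2(\pi_2,t)\tag{1}$$

with $(s,t,\lambda_1,\lambda_2)=(s_x,t_x,\lambda\alpha(x),\lambda\beta(x))$. We first study (1), always with $\lambda_1,\lambda_2\in[\lambda/B,B\lambda]$. A plan is *$\varepsilon$-optimal* if $J(\pi)\le\min J+\varepsilon$.

**Lemma 1.** *The functional $J$ has a minimizer $\bar\pi$. Put*

$$f=\lambda_1(\mu_{\bar\pi_1}-\mu_s),\quad g=\lambda_2(\mu_{\bar\pi_2}-\mu_t),\quad P(y,z)=|y-z|^2+2f(y)+2g(z)-\gamma,$$

*where the constant $\gamma$ makes $\int P\,d\bar\pi=0$. Then $P\ge0$ on $\mathcal Y^2$, $P=0$ on $\operatorname{supp}\bar\pi$, and every plan satisfies*

$$J(\pi)-J(\bar\pi)=\int P\,d\pi+\lambda_1\mathrm{MMD}^2(\pi_1,\bar\pi_1)+\lambda_2\mathrm{MMD}^2(\pi_2,\bar\pi_2).\tag{2}$$

Define $T=\mathrm{id}+\nabla f$ and $S=\mathrm{id}+\nabla g$. Then $\nabla_yP=2(T(y)-z)$ and $\nabla_zP=2(S(z)-y)$. So every $(y,z)\in\operatorname{supp}\bar\pi$ satisfies

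$$z=T(y)\ \text{ if } y\notin\partial\mathcal Y,\qquad y=S(z)\ \text{ if } z\notin\partial\mathcal Y.\tag{3}$$

Both $T$ and $S$ extend to entire maps. Our results limit how close they can come to being inverses of each other. All proofs are in Supplementary §S1.

### 4.1 Exact Minimizers

**Theorem 1.** *Let $d\ge1$, $\lambda>0$ and $s\ne t$. All minimizers of $J$ have the same marginals, and the support of each marginal has Hausdorff dimension at most $d-1$. For $d=1$, the minimizer is unique and finitely supported.*

For the rest of this section, $d=1$. The following inequality lets us count the atoms.

**Lemma 2 (local Fatou–Shishikura inequality).** *There are absolute constants $K\ge10$ and $C_1$ with the following property. Let $r>0$ and $\nu\ge1$, and let $T,S$ be any entire functions such that*

$$M_h(3r)\ge4Kr\quad\text{and}\quad M_h(64Kr)\le e^\nu M_h(3r)\qquad\text{for } h=T,S.\tag{4}$$

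1. *At most $C_1\nu$ fixed points $p$ of $S\circ T$ satisfy $|p|\le r$, $|T(p)|\le r$ and $0<|(S\circ T)'(p)|\le1$.*
2. *Suppose that $T,S$ are real on $\mathbb R$. If $y_1<\dots<y_N$ and $z_1<\dots<z_N$ lie in $[-r,r]$, with $T(y_j)=z_j$ and $S(z_j)=y_j$ for all $j$, then $N\le C_1\nu$.*

**Theorem 2.** *Let $N$ be the number of atoms of $\bar\pi$.*

1. *There is an absolute constant $C_0$ such that $N\le C_0\ell$ whenever $\mathrm{MMD}(s,t)\ge\delta>0$ and $\lambda\ge\lambda_0(b,B,\delta)$.*
2. *If $s$ has a bounded density, then $N\ge(\tfrac12-o(1))\ell$ as $\lambda\to\infty$.*

The upper bound needs no regularity of $s$ or $t$. The bandwidth and the size of the domain affect only the threshold $\lambda_0$.

### 4.2 Approximate Minimizers

An estimator minimizes $J$ only approximately, so its plan need not be discrete. It nevertheless inherits the error of a plan with $\Theta(\ell)$ atoms.

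**Theorem 3.** *The following hold for all sufficiently large $\lambda$.*

1. *Every $\varepsilon$-optimal plan satisfies $W_1(\pi,\pi^*)\le C(1/\ell+\sqrt\varepsilon)$. Here $C$ and the threshold on $\lambda$ depend only on $b$ and $B$.*
2. *Suppose that $s,t$ have bounded densities and $(s,t)$ is not affine. There is $\kappa>0$, independent of $\lambda$, such that every $e^{-\ell/\kappa}$-optimal plan satisfies*
$$W_1(\pi,\pi^*)\ge\kappa/\ell.$$
*In particular, $W_c(s,t)-\min J>e^{-\ell/\kappa}$.*
3. *If $(s,t)$ is affine, then $\pi^*$ is $O(\lambda^{-1}\log^4\lambda)$-optimal. If $s,t$ have positive real-analytic densities on $[-b,b]$, then $\pi^*$ is $e^{-\kappa'\ell}$-optimal for some $\kappa'>0$ independent of $\lambda$.*

The tolerance in part 2 equals $\lambda^{-1/(\kappa\log\log\lambda)}$, which eventually exceeds every fixed negative power of $\lambda$. Part 3 shows that this tolerance is sharp up to the constant in the exponent, and that affine pairs are true exceptions. Thus, for bounded densities, the bias $W_c-\min J$ decays polynomially if and only if the pair is affine.

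### 4.3 Sample-Based Estimation

**Theorem 4.** *Let $\lambda=m^\theta$ with $\theta>0$. Let $\hat\pi$ be a random conditional plan such that, for some $\eta>0$,*

$$\mathcal U[\hat\pi]\le\min\mathcal U+m^{-\eta}\quad\text{with probability tending to }1,\tag{5}$$

*where the minimum is over all conditional plans. Suppose that, for $x$ in a set of positive $a$-measure, $s_x,t_x$ have bounded densities and are not an affine pair. Then there is $C$ such that, with probability tending to $1$,*

$$\frac1C\,\frac{\log\log m}{\log m}\le\int W_1(\hat\pi_x,\pi^*_x)\,da(x)\le C\,\frac{\log\log m}{\log m}$$

*and*

$$\iint c\,d\hat\pi_x\,da(x)\le\int W_c(s_x,t_x)\,da(x)-m^{-C/\log\log m}.$$

Theorem 1 of Manupriya et al. (2024a) bounds the excess objective relative to the best plan in a model $\Pi$. Condition (5) holds when both that bound and the approximation error of $\Pi$ are polynomially small. A restrictive model containing the truth may converge faster, but only by failing to minimize $\mathcal U$ in the sense of (5).

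## 5 EXAMPLES

### 5.1 Radial Conditionals

Let $\mathcal Y$ be a centered ball, and let $s\ne t$ be rotation invariant with $s\ne\delta_0$. By uniqueness, $\bar\pi_1$ is rotation invariant. It tends to $s$ in MMD, so for large $\lambda$ its support contains a sphere. The dimension $d-1$ in Theorem 1 is therefore attained.

### 5.2 A Histogram Model

Take $x\in[0,1]$ and $d=1$. Assume that $\alpha,\beta$ are Lipschitz and that $s_x,t_x$ are Lipschitz in $x$ for $W_1$. Let $\Pi$ consist of all conditional plans that are constant on each of $\lceil m^{1/4}\rceil$ equal cells.

With $\lambda=m^{1/4}$, the COT estimator over $\Pi$ satisfies (5). Under the hypothesis of Theorem 4, its error therefore has order $\log\log m/\log m$, however smooth the conditionals are. Coupling the same samples monotonically within each cell has expected error $O(m^{-1/4})$. Both claims are verified in §S1.7. The slow rate is thus caused by the penalty.

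### 5.3 Location–Scale Families

Two members of a scalar location–scale family form an affine pair. The synthetic convergence tests of Manupriya et al. (2024a, §5.1) compare scalar Gaussians. Apart from their unbounded support, these belong to the exceptional case of Theorem 3.

## 6 CONCLUSION

Gaussian MMD penalties make optimal plans singular in every dimension. For scalar responses they limit the resolution of the plan to order $\log\log\lambda/\log\lambda$, and outside the affine case this limit also binds approximate minimizers. Our quantitative results concern $d=1$, a compact domain, the Gaussian kernel and the squared cost. The rate for $d\ge2$ and the best constant in Theorem 2 remain open.

## References

Alfonsi, A., Coyaud, R., Ehrlacher, V., and Lombardi, D. (2021). Approximation of optimal transport problems with marginal moments constraints. *Mathematics of Computation*, 90.

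Aliprantis, C. D. and Border, K. C. (2006). *Infinite Dimensional Analysis*, 3rd edition. Springer.

De Pascale, L., Nenna, L., and Pinheiro, I. (2026). Moment approximations in optimal transport: geometric estimates and a semiclassical limit. arXiv:2611.24688.

Epstein, A. (1999). Infinitesimal Thurston rigidity and the Fatou–Shishikura inequality. arXiv:math/9902158.

Han, Y., Shen, Y., and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Khavinson, D. and Świątek, G. (2003). On the number of zeros of certain harmonic polynomials. *Proceedings of the AMS*, 131.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45.

Levin, B. Ya. (1980). *Distribution of Zeros of Entire Functions*. AMS.

Lin, S., Gao, Z., Blanchet, J., and Glynn, P. (2026). Statistical inference in causal partial identification with smooth densities. arXiv:2602.20681.

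Manupriya, P., Das, R. K., Biswas, S., and SakethaNath, J. (2024a). Consistent optimal transport with empirical conditional measures. In *AISTATS*. arXiv:2305.15901.

Manupriya, P., SakethaNath, J., and Jawanpuria, P. (2024b). MMD-regularized unbalanced optimal transport. *TMLR*. arXiv:2011.05001.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Shishikura, M. (1987). On the quasiconformal surgery of rational functions. *Annales Scientifiques de l'ENS*, 20.

## S1 THEORETICAL PROOFS

### S1.1 Proof of Lemma 1

The functional $J$ is continuous on the weakly compact set of plans, so it has a minimizer. Expanding the two squared norms about $\bar\pi$ gives (2). Apply (2) to $(1-\tau)\bar\pi+\tau\delta_{(y,z)}$, divide by $\tau$ and let $\tau\to0$. This gives $P(y,z)\ge0$. Since $P$ is continuous and $\int P\,d\bar\pi=0$, it vanishes on the support. ∎

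We record two estimates for later use. Since $\min J\le W_c(s,t)$, every $1$-optimal plan satisfies

$$\mathrm{MMD}(\pi_1,s)+\mathrm{MMD}(\pi_2,t)\le C\lambda^{-1/2},\tag{S1}$$

where $C$ depends only on $\mathcal Y$ and $B$.

For $d=1$, expanding $e^{yz}$ gives $\mathrm{MMD}^2(s,s')=\sum_j\frac1{j!}\big(\int e^{-y^2/2}y^j\,d(s-s')\big)^2$. For a polynomial $p=\sum u_jy^j$, it follows that

$$\Big|\int e^{-y^2/2}p\,d(s-s')\Big|\le\|p\|_*\,\mathrm{MMD}(s,s'),\qquad\text{where }\ \|p\|_*=\sum_j|u_j|\sqrt{j!}.\tag{S2}$$

### S1.2 Proof of Theorem 1

The marginals are unique by (2), since $k$ is characteristic. The functions $f,g$ are Schwartz functions on $\mathbb R^d$. They extend to entire functions on $\mathbb C^d$ with

$$|f(\zeta)|,\ |g(\zeta)|\le2B\lambda e^{|\zeta|^2/2}.\tag{S3}$$

We claim that $S\circ T$ is not the identity on $\mathbb R^d$. Otherwise it is the identity on $\mathbb C^d$, so $\det\nabla T$ has no complex zeros and equals $e^Q$ for an entire $Q$. By (S3) and Cauchy's estimates, $\operatorname{Re}Q\le C(1+|\zeta|^2)$. The Borel–Carathéodory inequality then shows that $Q$ is a polynomial. On $\mathbb R^d$ we have $\nabla T\to I$ at infinity, so the polynomial $\operatorname{Re}Q$ tends to zero there and hence vanishes on $\mathbb R^d$.

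Thus the symmetric matrix $\nabla T=I+\nabla^2f$ has determinant of modulus $1$ throughout $\mathbb R^d$. It tends to $I$, so by continuity it is positive definite everywhere. The arithmetic–geometric mean inequality gives $\Delta f\ge0$. But $\int\Delta f=0$, so $f$ is harmonic, and therefore zero. Then $T=S=\mathrm{id}$ and $g=0$. It follows that $\bar\pi_1=s$ and $\bar\pi_2=t$, and that $P=|y-z|^2-\gamma$ is minimal only on the diagonal. This forces $s=t$, a contradiction.

So $Z=\{y:S(T(y))=y\}$ is a proper real-analytic subset of $\mathbb R^d$. By (3),

$$\operatorname{supp}\bar\pi_1\subset\partial\mathcal Y\cup T^{-1}(\partial\mathcal Y)\cup Z.$$

The zero set of a non-zero real-analytic function $h$ has dimension at most $d-1$, because it is covered by the countably many smooth hypersurfaces $\{\partial^\sigma h=0,\ \nabla\partial^\sigma h\ne0\}$. This applies to $Z$ and to $\{\det\nabla T=0\}$. Off the latter set $T$ is a local diffeomorphism, so $T^{-1}(\partial\mathcal Y)$ also has dimension at most $d-1$. The argument for $\bar\pi_2$ is symmetric.

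For $d=1$, each of the three sets meets $\mathcal Y$ in finitely many points. A minimizer must be the optimal, hence monotone, coupling of its marginals, so it is unique. ∎

### S1.3 Proof of Lemma 2

We use Cartan's minimum modulus theorem (Levin, 1980, Ch. I, Theorem 11). If $h$ is entire, $h(0)=1$ and $0<\eta<1$, then

$$\log|h|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M_h(2eR)$$

on $|\zeta|\le R$, outside discs whose radii sum to at most $4\eta R$. It has the following consequence.

**Fact.** *There is an absolute constant $C_*$ with this property. If $h\not\equiv0$ is entire, $\nu\ge1$ and $M_h(32r)\le e^\nu M_h(r)$, then $h$ has at most $C_*\nu$ zeros in $|\zeta|\le2r$, counted with multiplicity. Moreover, $|h|\ge e^{-C_*\nu}M_h(r)$ on some circle $|\zeta|=\rho$ with $r\le\rho\le2r$.*

To see this, recenter at a point of $|\zeta|\le r$ where $|h|=M_h(r)$. Jensen's formula with radii $3r$ and $6r$ counts the zeros. Cartan's theorem with $R=3r$ and $\eta=1/100$ gives exceptional discs of total diameter less than $r$, so they miss one of the circles.

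We now prove the lemma. After replacing $T,S$ by $T(r\zeta)/r$ and $S(r\zeta)/r$, we may take $r=1$. The constant $K$ is chosen in Step 5. Let $p_1,\dots,p_N$ be distinct points as in part 1, and put $\tilde p_j=T(p_j)$. These are distinct because $S(\tilde p_j)=p_j$. The hypotheses are unchanged if $(T,p_j)$ and $(S,\tilde p_j)$ are exchanged.

**Step 1: critical points.** Since $|T(p_1)|\le1$, we have $M_T(3)\le1+4M_{T'}(3)$. Hence $M_{T'}(3)\ge M_T(3)/5\ge1$. Cauchy's estimate and (4) give

$$M_{T'}(32K)\le\frac{e^\nu M_T(3)}{32K}\le e^\nu M_{T'}(K).\tag{S4}$$

By the Fact, there is a centered open disc $U$, with radius in $[K,2K]$, such that $T'$ has at most $C_*\nu$ zeros in $U$ and $|T'|\ge e^{-C_*\nu}$ on $\partial U$. Choose a disc $V$ for $S$ in the same way.

**Step 2: two rational functions.** We may assume $N>4C_*\nu$. Consider

$$q(\zeta)=\sum_{j=1}^N\Big(\frac{u_j}{(\zeta-p_j)^2}+\frac{v_j}{\zeta-p_j}\Big),\qquad\tilde q(w)=\sum_{j=1}^N\Big(\frac{u_j}{(w-\tilde p_j)^2}+\frac{\tilde v_j}{w-\tilde p_j}\Big).$$

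We impose the following homogeneous linear conditions on the $3N$ coefficients.

- **(a)** The function $(\tilde q\circ T)T'^2-q$ is holomorphic at each $p_j$, and $(q\circ S)S'^2-\tilde q$ is holomorphic at each $\tilde p_j$. The double poles cancel automatically, because $T'(p_j)$ and $S'(\tilde p_j)$ are non-zero. So these are $2N$ conditions.
- **(b)** The function $q/T'$ is holomorphic at the zeros of $T'$ in $U$, and $\tilde q/S'$ is holomorphic at the zeros of $S'$ in $V$. These are at most $2C_*\nu<N/2$ conditions.
- **(c)** Both $q$ and $\tilde q$ vanish at infinity to order at least $\lfloor N/4\rfloor+1$. These are at most $N/2$ conditions.

There are fewer than $3N$ conditions, so a non-zero solution exists. Scale it so that the larger of $\max_{|\zeta|=2}|q|$ and $\max_{|\zeta|=2}|\tilde q|$ is $1$. By symmetry, assume $\max_{|\zeta|=2}|q|=1$. The maximum principle and (c) give

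$$|q(\zeta)|,\ |\tilde q(\zeta)|\le(2/|\zeta|)^{N/4}\qquad\text{for }|\zeta|\ge2.\tag{S5}$$

**Step 3: pushing forward.** For almost every $w$, the residue theorem gives

$$\frac1{2\pi i}\oint_{\partial U}\frac{q(\zeta)\,d\zeta}{T'(\zeta)(T(\zeta)-w)}=\sum_{\zeta\in U,\ T(\zeta)=w}\frac{q(\zeta)}{T'(\zeta)^2}-\tilde q(w).\tag{S6}$$

Indeed, (b) removes the poles at the zeros of $T'$. By (a), the residue at $p_j$ equals the residue of $\tilde q(\xi)/(\xi-w)$ at $\tilde p_j$. These residues sum to $-\tilde q(w)$.

Integrals over planar sets below are with respect to area. For every $\xi$, the integral of $|\xi-w|^{-1}$ over $w\in V$ is at most $4\pi K$. So the left side of (S6) has $L^1(V)$ norm at most

$$\epsilon=8\pi K^2e^{C_*\nu}(2/K)^{N/4}.$$

The real Jacobian of $T$ is $|T'|^2$. A change of variables in (S6) therefore gives, for measurable $E'\subset V$,

$$\int_{E'}|\tilde q|\le\int_{U\cap T^{-1}(E')}|q|+\epsilon.$$

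The symmetric inequality holds for $S$. Put $F=S\circ T$ and $G=\{\zeta\in U:T(\zeta)\notin V\}$. Combining the two inequalities, with $E'=V\cap S^{-1}(E)$, gives

$$\int_E|q|\le\int_{(U\setminus G)\cap F^{-1}(E)}|q|+2\epsilon\qquad\text{for measurable }E\subset U.\tag{S7}$$

**Step 4: little mass escapes.** Let $E$ be $U$ with the discs of radius $\tau$ about the $p_j$ removed. For small $\tau$ we have $G\subset E$. Since $|F'(p_j)|\le1$, there is a constant $C_F$ such that $F$ maps the disc of radius $\tau-C_F\tau^2$ about $p_j$ into the disc of radius $\tau$.

Hence the domain on the right of (S7) lies in the union of $E\setminus G$ and $N$ annuli. Each annulus has area $O(\tau^3)$, and $|q|=O(\tau^{-2})$ on it. Subtracting the finite quantity $\int_{E\setminus G}|q|$ and letting $\tau\to0$ yields

$$\int_G|q|\le2\epsilon.\tag{S8}$$

**Step 5: some mass must escape.** Write $q=h/\prod_j(\zeta-p_j)^2$, where $h$ is a polynomial of degree less than $2N$. The normalization gives $M_h(3)\ge1$, and the degree bound gives $M_h(96)\le32^{2N}M_h(3)$. By the Fact, $|q|\ge e^{-C'N}$ on some centered circle with radius in $[3,6]$. Here $C'$ is absolute and does not depend on $K$.

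By the maximum principle, this circle contains a point $\zeta_0$ with $|T(\zeta_0)|\ge M_T(3)$. Consider the disc of radius $\frac14e^{-\nu-C'N}$ about $\zeta_0$, which lies in $U$. On it, $|q'|\le2$ by (S5) and Cauchy's estimate, and $|T'|\le e^\nu M_T(3)$ by (S4). Therefore

$$|q|\ge\tfrac12e^{-C'N}\quad\text{and}\quad|T|\ge\tfrac34M_T(3)>2K$$

on the disc. In particular the disc lies in $G$, and (S8) gives

$$\frac\pi{32}e^{-2\nu-3C'N}\le16\pi K^2e^{C_*\nu}(2/K)^{N/4}.$$

Take $K=2e^{4(3C'+1)}$. Then $e^N\le512K^2e^{(C_*+2)\nu}$, which proves part 1.

**Part 2.** For odd $j<N$, the intervals $[y_j,y_{j+1}]$ are disjoint, and so are the intervals $[z_j,z_{j+1}]$. Step 1 applies with $y_1$ in place of $p_1$. Hence, for all but $2C_*\nu$ of these $j$, the derivative $T'$ has no zero on the first interval and $S'$ has no zero on the second.

For each such $j$, $F$ maps $[y_j,y_{j+1}]$ onto itself with $F'>0$, and it fixes both endpoints. If $F'>1$ at every fixed point in the interval, then $F-\mathrm{id}$ would cross zero only upwards and could not have two zeros. So the interval contains a fixed point of the kind counted in part 1. Thus $\lfloor N/2\rfloor\le2C_*\nu+C_1\nu$, and part 2 follows on enlarging $C_1$. ∎

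### S1.4 Proof of Theorem 2

**Part 1.** We verify (4) with $r$ of order $\sqrt\ell$. All statements are for $\lambda\ge\lambda_0(b,B,\delta)$.

*The potentials are not too small.* By (S1), $W_1(\bar\pi_1,\bar\pi_2)\ge\mathrm{MMD}(\bar\pi_1,\bar\pi_2)\ge\delta/2$. So some support point has $|y-z|\ge\delta/2$. Moving $y$ towards $z$ cannot decrease $P$, so $(z-y)(y-z+f'(y))\ge0$. Hence $|f'(y)|\ge\delta/2$. Likewise $|g'(z)|\ge\delta/2$.

*Growth.* Write $f'(\zeta)=e^{-\zeta^2/2}A(\zeta)$, where

$$A(\zeta)=\lambda_1\int(y-\zeta)e^{\zeta y-y^2/2}\,d(\bar\pi_1-s)(y).$$

Then $M_A(b)\ge\delta/2\ge\lambda^{-1/2}$ and $M_A(\ell)\le2B\lambda(b+\ell)e^{b\ell}\le\lambda^{3/2}$. By the three-circles theorem, $\log M_A(\rho)$ is convex in $\log\rho$. Its average slope between $\rho=\ell^{3/4}$ and $\rho=\ell$ is at most $8\log\lambda/\log\ell\le9\ell$. Therefore

$$M_A(\rho')\le(\rho'/\rho)^{9\ell}M_A(\rho)\qquad\text{for }0<\rho\le\rho'\le\ell^{3/4}.\tag{S9}$$

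Set $r^2=2(32C_*+1)\ell$, so that $b\le r$ and $64Kr\le\ell^{3/4}$. By (S9), the Fact applies to $A$ with $\nu=32\ell$. It gives $\rho\in[r,2r]$ such that

$$|f'(i\rho)|=e^{\rho^2/2}|A(i\rho)|\ge e^{r^2/2-32C_*\ell}\,\delta/2=e^\ell\delta/2.$$

Hence $M_T(3r)\ge64Kr$. Also, (S9) gives

$$M_{f'}(64Kr)\le e^{(64Kr)^2/2}\,(22K)^{9\ell}\,e^{9r^2/2}\,M_{f'}(3r).$$

These two estimates show that $T=\mathrm{id}+f'$ satisfies (4) with $\nu$ an absolute multiple of $\ell$. The same holds for $S$.

*Counting.* For two support points,

$$2(y-y')(z-z')=P(y,z')+P(y',z)\ge0.$$

For support points in the open square, (3) shows that either coordinate determines the other. These points therefore form a strictly increasing chain, and Lemma 2 bounds their number by $C_1\nu$.

Every other support point is a corner, or corresponds by (3) to a zero of $T\pm b$ or $S\pm b$ in $[-b,b]$. Each of these four functions $h$ satisfies $M_h(96r)\le4e^\nu M_h(3r)$. By the Fact, it has $O(\nu)$ such zeros.

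**Part 2.** Let $y_1,\dots,y_N$ be the first coordinates of the atoms, and put $p=\prod_j(y-y_j)^2$. Since $s$ has a bounded density, $\int\log|y-y_j|\,ds(y)\ge-C$. Jensen's inequality gives $\int e^{-y^2/2}p\,ds\ge e^{-CN}$, with a larger $C$. The same integral against $\bar\pi_1$ is zero, and $\|p\|_*\le(1+b)^{2N}\sqrt{(2N)!}$. By (S1) and (S2),

$$\log\lambda\le2N\log N+O(N).$$

This implies $N\ge(\frac12-o(1))\ell$. ∎

### S1.5 Proof of Theorem 3

**Part 1.** We may assume $0<\varepsilon\le1$. Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and put $D=\lfloor\ell/2\rfloor$. Jackson's theorem gives a polynomial $p$ of degree at most $D$ within $C/D$ of $e^{y^2/2}\varphi$ on $[-b,b]$. Being bounded there, $p$ has coefficients at most $C^D$. Thus

$$\|p\|_*\le C^D\sqrt{D!}=\lambda^{1/4+o(1)}.\tag{S10}$$

By (S1), (S2) and Kantorovich–Rubinstein duality, $W_1(\pi_1,s)+W_1(\pi_2,t)\le C/\ell$. Let $\pi'$ be the monotone coupling of $\pi_1$ and $\pi_2$. Coupling by quantiles gives $W_1(\pi',\pi^*)\le C/\ell$.

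Let $\Phi\ge0$ be the joint distribution function of $\pi'$ minus that of $\pi$. The two plans have the same marginals, so integration by parts gives

$$\int\psi\,d(\pi'-\pi)=\iint\Phi\,\partial_y\partial_z\psi\qquad\text{for smooth }\psi.$$

Taking $\psi=c$ gives $2\iint\Phi=J(\pi)-J(\pi')\le\varepsilon$. Mollifying a 1-Lipschitz function at scale $\sqrt\varepsilon$ changes it by $O(\sqrt\varepsilon)$ and makes its second derivatives $O(1/\sqrt\varepsilon)$. Hence $W_1(\pi,\pi')\le C\sqrt\varepsilon$, which proves part 1.

**Part 2.** Let $L$ bound both densities. If the claim fails, there is a sequence along which $\lambda\to\infty$ and $\kappa\to0$, with $e^{-\ell/\kappa}$-optimal plans $\pi$ satisfying $W_1(\pi,\pi^*)<\kappa/\ell$. We suppress the index and work far along this sequence. Put $\omega=\kappa^{-1/2}$ and $N=\lfloor\omega\ell\rfloor$. By (2),

$$N/\ell\to\infty,\qquad N\,W_1(\pi,\pi^*)\to0,\qquad\int P\,d\pi\le e^{-\omega N}.\tag{S11}$$

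**Step 1: many separated near-zeros of $P$.** Let $\xi$ be uniform on $(0,1)$, and let $\Gamma(\xi)$ be the pair of $\xi$-quantiles of $s$ and $t$. Then $\Gamma(\xi)$ has law $\pi^*$. Each coordinate of $\Gamma$ increases by at least $\tau/L$ when $\xi$ increases by $\tau$.

Couple $\xi$ with $(Y,Z)\sim\pi$ so as to attain $W_1(\pi,\pi^*)$. Call an outcome *good* if $(Y,Z)$ is within $1/(100LN)$ of $\Gamma(\xi)$ and $P(Y,Z)\le e^{-\omega N/2}$. By (S11) and Markov's inequality, good outcomes have probability tending to $1$.

Split $[\frac14,\frac34]$ into $4N$ equal intervals. At least $N$ of the $2N$ odd-numbered intervals contain the value of $\xi$ for a good outcome, since otherwise bad outcomes would have probability at least $1/8$. We obtain points $(y_j,z_j)$, $1\le j\le N$, such that

$$y_{j+1}-y_j\ge\frac1{10LN},\qquad z_{j+1}-z_j\ge\frac1{10LN},\qquad P(y_j,z_j)\le e^{-\omega N/2}.$$

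All their coordinates are at least $1/(5L)$ away from $\pm b$.

**Step 2: growth on fixed discs.** Take $D$ nodes in $[-b,b]$ with gaps at least $1/(20LD)$. Let $Ih$ be the Lagrange interpolant of an entire function $h$ at these nodes. For $\rho\ge b$ and $R>0$,

$$M_{Ih}(\rho)\le C_\rho^D\max_{\text{nodes}}|h|,\qquad M_{h-Ih}(\rho)\le(2\rho/R)^DM_h(\rho+R).\tag{S12}$$

The first bound holds because the $j$th Lagrange basis polynomial has modulus at most $(40\rho LD)^{D-1}/((j-1)!\,(D-j)!)$ on the disc. The second follows from the divided-difference remainder formula and Cauchy's estimate.

Since $P(y_i,z_i)\le1$ and $P(y_j,z_i)\ge0$, we have $2(f(y_i)-f(y_j))\le1+4b^2$ for all $i,j$. Apply (S12) to $h=f-f(y_1)$ with $D=\lceil3\ell\rceil$ and $R=\sqrt\ell$, taking every $\lfloor N/D\rfloor$th point $y_j$ as a node until there are $D$. By (S3), the remainder is at most $\lambda^{-3/2+o(1)}\lambda^{1+o(1)}\to0$. The same argument applies to $g$. Cauchy's estimates now show that

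$$T,\ T',\ S,\ S'\ \text{ are bounded by }e^{O(\ell)}\text{ on each fixed disc.}\tag{S13}$$

**Step 3: an exact chain.** If $y\pm\tau$ and $z$ lie in $[-b,b]$, then $P(y\pm\tau,z)\ge0$ and Taylor's formula give

$$2|T(y)-z|\le P(y,z)/\tau+\tau M_{T'}(b).\tag{S14}$$

Taking $\tau=e^{-\omega N/4}$ gives $|T(y_j)-z_j|\le e^{-\omega N/5}$. Similarly, $|S(z_j)-y_j|\le e^{-\omega N/5}$. Subtract the Lagrange interpolants of these errors from $T$ and $S$. We obtain entire functions $\hat T,\hat S$, real on $\mathbb R$, with

$$\hat T(y_j)=z_j,\qquad\hat S(z_j)=y_j\qquad(1\le j\le N).$$

By (S12), the corrections are at most $C_\rho^Ne^{-\omega N/5}\to0$ on the disc of radius $\rho$. So (S13) also holds for $\hat T$ and $\hat S$.

**Step 4: two cases.** Pass to a subsequence along which $M_{\hat T}(\rho)$ and $M_{\hat S}(\rho)$ converge in $[0,\infty]$ for every positive integer $\rho$.

Suppose first that each function has an infinite limit at some radius. Then (4) holds for a fixed $r\ge b$, with $\nu=O(\ell)$. Lemma 2 gives $N=O(\ell)$, which contradicts (S11).

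Otherwise one of the two functions stays bounded on every fixed disc. By symmetry, say it is $\hat T$. Then $h=\hat S\circ\hat T-\mathrm{id}$ is bounded by $e^{O(\ell)}$ on fixed discs, and it vanishes at all $N$ nodes. By (S12) with $R=4\rho$,

$$M_h(\rho)\le2^{-N}e^{O(\ell)}\to0.$$

Thus $h'\to0$ locally uniformly. So $\hat S\circ\hat T$, and hence $\hat T$, is eventually injective on each fixed disc. By the theorems of Montel and Hurwitz, a subsequence of $\hat T$ converges locally uniformly to an entire function $T_\infty$ that is injective or constant. In either case $T_\infty$ is affine. The functions $T$ have the same limit.

Let $(y,z)\in\operatorname{supp}\pi^*$ with $|y|<b$. Since $\pi\to\pi^*$ weakly and $\int P\,d\pi\to0$, there are points converging to $(y,z)$ at which $P\to0$. Apply (S14) at these points with $\tau$ fixed, pass to the limit, and then let $\tau\to0$. Because $M_{T'}(b)$ stays bounded, this gives $z=T_\infty(y)$.

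So $\pi^*$ lies on the graph of an affine map. Its slope is positive, because $\pi^*$ is monotone and both marginals have densities. Hence $(s,t)$ is affine, a contradiction.

The last assertion of part 2 follows because $\pi^*$, which has $J(\pi^*)=W_c(s,t)$, cannot be $e^{-\ell/\kappa}$-optimal.

**Part 3.** Let $\varphi,\psi$ be Kantorovich potentials, so that $\varphi(y)+\psi(z)\le c(y,z)$ with equality $\pi^*$-almost everywhere. Suppose that each is within $\eta$, uniformly on $[-b,b]$, of a function $e^{-y^2/2}p$ with $\|p\|_*\le\Lambda$. For a plan $\pi$, put $m_1=\mathrm{MMD}(\pi_1,s)$ and $m_2=\mathrm{MMD}(\pi_2,t)$. By (S2),

$$J(\pi)\ge W_c-4\eta-\Lambda(m_1+m_2)+\frac\lambda B(m_1^2+m_2^2)\ge W_c-4\eta-\frac{B\Lambda^2}{2\lambda}.$$

If the optimal map is $y\mapsto\alpha_0y+\beta_0$, the identity $c-\varphi-\psi=(z-\alpha_0y-\beta_0)^2/\alpha_0$ defines quadratic potentials. Take

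$$p=\varphi\sum_{j\le D}\frac{y^{2j}}{2^jj!},\qquad D=\lceil\log\lambda\rceil,$$

and likewise for $\psi$. Then $\eta\le C^D/D!\le1/\lambda$. Since $\sqrt{(2j)!}\le2^jj!$, we may take $\Lambda=O(D^2)$. This proves the first claim.

If the densities are positive and analytic, then the monotone map, its inverse and both potentials are analytic on $[-b,b]$. Bernstein's approximation theorem, with degree $\lfloor\ell/2\rfloor$, makes $\eta$ exponentially small in $\ell$. Estimate (S10) gives $\Lambda=\lambda^{1/4+o(1)}$. This proves the second claim. ∎

### S1.6 Proof of Theorem 4

The function $J_x(\pi)$ is measurable in $x$ and continuous on the compact metrizable space of plans. So its minimum is measurable in $x$, and a measurable minimizer exists (Aliprantis and Border, 2006, Theorem 18.19). Put $E(x)=J_x(\hat\pi_x)-\min J_x\ge0$. On the event in (5), we then have $\int E\,da\le m^{-\eta}$. Also $\ell\sim\theta\log m/\log\log m$. The upper bound on $W_1$ follows from Theorem 3(1) and Jensen's inequality.

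Let $X_j$ be the set of $x$ for which the conclusion of Theorem 3(2) holds with $\kappa=1/j$ for all $\lambda\ge j$. By hypothesis, some $X_j$ has outer measure $a_0>0$. Each $x\in X_j$ satisfies

$$E(x)>e^{-j\ell}\quad\text{or}\quad W_1(\hat\pi_x,\pi_x^*)\ge1/(j\ell).$$

The first condition holds on a set of measure at most $m^{-\eta}e^{j\ell}\to0$. So the second eventually holds on a set of measure at least $a_0/2$, which proves the lower bound.

Finally, $W_c(s_x,t_x)-\min J_x$ is non-negative everywhere and exceeds $e^{-j\ell}$ on $X_j$. Hence

$$\iint c\,d\hat\pi_x\,da\le\mathcal U[\hat\pi]\le\int W_c(s_x,t_x)\,da-a_0e^{-j\ell}+m^{-\eta}.$$

Since $m^{-\eta}=o(e^{-j\ell})$, the bound on the cost follows. ∎

### S1.7 Verification of the Histogram Example

The COT estimator, equation (6) of Manupriya et al. (2024a), minimizes over $\Pi$ the objective

$$\iint c\,d\pi_x\,da+\frac\lambda m\sum_{i=1}^m\mathrm{MMD}^2\big((\pi_{x_i})_1,\delta_{y_i}\big)+\frac\lambda m\sum_{i=1}^m\mathrm{MMD}^2\big((\pi_{x'_i})_2,\delta_{y'_i}\big).$$

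Its expectation is $\mathcal U[\pi]$ plus a constant. Let $H=\lceil m^{1/4}\rceil$ be the number of cells.

*Estimation error.* Each summand has the form $\|\mu\|^2-2\langle\mu,k(\cdot,y_i)\rangle+1$, where $\|\mu\|\le1$ and $\mu$ depends only on the cell. For a cell $I$ of probability $p_I$, the empirical means of $1_I(x_i)$ and $1_I(x_i)k(\cdot,y_i)$ each have expected error at most $\sqrt{p_I/m}$. Summing over cells and over both samples, the expected uniform deviation of the objective is at most $6\lambda\sqrt{H/m}=O(m^{-1/8})$.

*Approximation error.* Let $x,x'$ lie in one cell, and let $\bar\pi_{x'}$ minimize $J_{x'}$. By (S1) and the Lipschitz assumptions,

$$J_x(\bar\pi_{x'})\le\min J_{x'}+C\big(H^{-1}+\sqrt\lambda H^{-1}+\lambda H^{-2}\big)=\min J_{x'}+O(m^{-1/8}).$$

Exchanging $x$ and $x'$ gives $\min J_{x'}\le\min J_x+O(m^{-1/8})$. So $\bar\pi_{x'}$ is $O(m^{-1/8})$-optimal throughout the cell. The two errors and Markov's inequality give (5) with $\eta=1/9$.

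*Monotone coupling of the samples.* In a cell containing $n\ge1$ source points, their empirical law is at expected $W_1$ distance at most $b/\sqrt n$ from the cell average of $s_x$. That average is within $C/H$ of each $s_x$ in the cell. In an empty cell, use any law. Since $\mathbb E(1+n)^{-1/2}\le(mp_I)^{-1/2}$ and $a(I)\le Bp_I$, the expected integrated error is $O(H^{-1}+\sqrt{H/m})=O(m^{-1/4})$. The target is handled in the same way, and the error of the monotone coupling is at most the sum of the two marginal errors. ∎
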